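# Nearly Linear for Cuts, Quadratic for Potentials: Cut–Spectral Separation in Simple Unweighted Digraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A cut sparsifier of a digraph $G$ approximates the energy
$$Q_G^+(x)=\sum_{(u,v)\in E}w_{uv}(x_u-x_v)_+^2$$
on binary vectors, and a spectral sparsifier approximates it on all real vectors. Yoshida recently gave simple unweighted digraphs for which, at constant error, $\widetilde O(n)$ arcs suffice for the first task and $\Omega(n^{3/2})$ are needed for the second. We ask how far this separation can be pushed.

For every fixed $0<\varepsilon\le1/2$, we construct simple unweighted digraphs that have $(1\pm\varepsilon)$-cut sparsifiers with $O(n\log^2n)$ arcs, but whose $(1\pm\frac12)$-spectral sparsifiers need $\Omega(n^2)$ arcs.

We also determine how the quadratic bound depends on the cut error. For $n^{-1/20}\le\varepsilon\le1/2$, our digraphs have cut sparsifiers with $O(n\varepsilon^{-11/2}\log^2n)$ arcs and need $\Omega(\sqrt\varepsilon\,n^2)$ arcs spectrally. Conversely, for such $\varepsilon$, every simple unweighted digraph with a $(1\pm\varepsilon)$-cut sparsifier of at most $n^{9/7}$ arcs has a $(1\pm\frac12)$-spectral sparsifier with $\widetilde O(\sqrt\varepsilon\,n^2)$ arcs.

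## 1 Introduction

For undirected graphs, preserving cuts and preserving the Laplacian quadratic form both take $O(n/\varepsilon^2)$ edges [3]. Directed graphs behave differently. For a weighted digraph $G=(V,E,w)$, let
$$Q_G^+(x):=\sum_{(u,v)\in E}w_{uv}(x_u-x_v)_+^2,\qquad \operatorname{cut}_G(U):=Q_G^+(\mathbf 1_U),$$
where $(t)_+=\max\{t,0\}$. The first quantity is the energy of the nonlinear directed Laplacian, and the second is the weight leaving $U$. A nonnegatively reweighted subgraph $H$ is a *$(1\pm\varepsilon)$-spectral sparsifier* if
$$|Q_H^+(x)-Q_G^+(x)|\le\varepsilon Q_G^+(x)$$
for all $x\in\mathbb R^V$. It is a *$(1\pm\varepsilon)$-cut sparsifier* if this holds for all $x\in\{0,1\}^V$. We write $\operatorname{spn}_\varepsilon(G)$ and $\operatorname{cspn}_\varepsilon(G)$ for the respective minimum numbers of arcs.

Yoshida [13] proved that these quantities can differ polynomially. At constant error, every Eulerian digraph has a nearly linear cut sparsifier [5, 9], while some simple unweighted Eulerian digraphs need $\Omega(n^{3/2})$ arcs spectrally. He also showed that $\widetilde O(n^{3/2})$ arcs always suffice in this class.

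That upper bound uses the cycle structure of Eulerian digraphs. It leaves open whether a small cut sparsifier, by itself, gives any spectral compression of a simple unweighted digraph. We show that at constant cut error it saves at most a constant factor in the worst case. When the cut error $\varepsilon$ is at least $n^{-1/20}$, the saving is a factor $\sqrt\varepsilon$, up to logarithms.

### 1.1 Our results

This subsection states the lower bound, its converse, and the tight bound obtained by combining them. A *simple* digraph has no loops or parallel arcs, although opposite arcs are permitted. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\log n$. A *$\kappa$-approximation* of $Q_G^+$ is a function $Q$ with $Q_G^+\le Q\le\kappa Q_G^+$ on $\mathbb R^V$. Doubling the weights of a $(1\pm\frac12)$-spectral sparsifier gives a $3$-approximation.

**A quadratic lower bound.**

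**Theorem 1.1 (Small cut sparsifiers without small spectral sparsifiers).** *Let $n$ be sufficiently large, $n^{-1/20}\le\varepsilon\le1/2$, and $1\le\kappa\le n^{1/10}$. There is a family $\mathcal G$ of simple unweighted strongly connected digraphs on $n$ vertices with the following properties.*

1. *Every $G\in\mathcal G$ has $\operatorname{cspn}_\varepsilon(G)=O(\kappa n\varepsilon^{-11/2}\log^2n)$.*
2. *For some $G\in\mathcal G$, every reweighted subgraph whose energy is a $\kappa$-approximation of $Q_G^+$ has $\Omega(\sqrt\varepsilon\,n^2)$ arcs.*
3. *Any encoding of the digraphs $G\in\mathcal G$ that determines a $\kappa$-approximation of $Q_G^+$ uses $\Omega(\sqrt\varepsilon\,n^2)$ bits in the worst case.*

*All implied constants are universal.*

Taking $\kappa=3$ raises the exponent in [13, Corollary 1.2] from $3/2$ to $2$. By the upper bound in [13], such digraphs cannot be Eulerian.

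**Corollary 1.2 (Quadratic cut–spectral separation).** *For every fixed $0<\varepsilon\le1/2$ and all large $n$, some simple unweighted strongly connected $n$-vertex digraph satisfies*
$$\operatorname{cspn}_\varepsilon(G)=O_\varepsilon(n\log^2n),\qquad \operatorname{spn}_{1/2}(G)=\Omega_\varepsilon(n^2).$$

Both quantities lie between $n$ and $n^2$ for a strongly connected digraph. The ratio is therefore the largest possible up to a factor $O_\varepsilon(\log^2n)$. The potentials in our proof take only $O_\varepsilon(1)$ distinct values, whereas those in [13] take $\Theta(\sqrt n)$. Choosing $\varepsilon=1/\log n$ in Theorem 1.1 gives a single sequence of digraphs with $\widetilde O(n)$-arc cut sparsifiers at every fixed error and $\operatorname{spn}_{1/2}=\widetilde\Omega(n^2)$.

**A converse.** The factor $\sqrt\varepsilon$ cannot be removed.

**Theorem 1.3 (Spectral sparsifiers from cut approximations).** *Let $G$ be a simple unweighted digraph on $n\ge2$ vertices, let $0<\varepsilon,\eta\le1/2$, and let $n\le s\le n^{9/7}$. Suppose that some weighted digraph $H$ on the same vertex set has at most $s$ arcs and approximates every cut of $G$ within $1\pm\varepsilon$. Then*
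$$\operatorname{spn}_\eta(G)=O\bigl(\eta^{-4}(s+\sqrt\varepsilon\,n^2)\log^{13}n\bigr).$$

Here $H$ need not be a subgraph of $G$, and no balance condition is imposed. The statement is false for weighted $G$ (Remark 4.4).

**Corollary 1.4 (Worst-case dependence on the cut error).** *There is a universal constant $C$ such that, for all large $n$, all $n^{-1/20}\le\varepsilon\le1/2$, and all $Cn\varepsilon^{-11/2}\log^2n\le s\le n^{9/7}$,*
$$\max\{\operatorname{spn}_{1/2}(G):\operatorname{cspn}_\varepsilon(G)\le s\}=\widetilde\Theta(\sqrt\varepsilon\,n^2),$$
*where $G$ ranges over simple unweighted $n$-vertex digraphs.*

The range of $s$ is nonempty because $1+11/40<9/7$.

One can also consider simple unweighted digraphs that have $\widetilde O(n/\varepsilon^2)$-arc cut sparsifiers for every $\varepsilon$. Theorem 1.3 with $\varepsilon=\widetilde\Theta(n^{-1/7})$ gives $\operatorname{spn}_{1/2}=\widetilde O(n^{27/14})$ for them. Together with [13], this places the worst-case exponent of that class in $[3/2,27/14]$. We do not determine it.

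### 1.2 Technical overview

Both proofs concern *free* vertices. Informally, a vertex is free in a cut if few of its in-neighbors are on the high side and few of its out-neighbors are on the low side. Such a vertex can be moved across the cut cheaply.

Suppose that $d$ vertices of degree $d$ are simultaneously free. A typical vertex has $d^2/n$ neighbors among them, and moving that vertex costs at most $n$. The free vertices can therefore change some cut values by a relative amount $(d/n)^2$. A sparse approximation can ignore this effect only if $d\lesssim\sqrt\varepsilon\,n$.

#### 1.2.1 The lower bound

We use many chains, each containing $h\asymp\varepsilon^{-1/2}$ independent sets separated by cliques. A cheap cut frees at most one independent set in each chain, and hence about $d=n/h$ vertices in total.

Every vertex $a$ of a further set $A$ picks one independent set at random in about half of the chains, and sends arcs to it. A potential tailored to $a$ frees all these sets at once. This forces a spectral sparsifier to keep most of these arcs.

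In the other chains, $a$ sends arcs to a large clique at the start of the chain. These arcs cost nothing in the potential tailored to $a$. However, a single cut can be tailored to only a few vertices of $A$. For any other high vertex $a$, the arcs to free vertices are outnumbered by a factor $h^2$ by its other cut arcs.

The few exceptional vertices are masked by a wide return path. As in [13], this path is expensive for cuts and cheap for potentials that decrease gradually along it. It follows that every cut has a short description, up to an $\varepsilon$ fraction of its arcs. Uniform sampling then preserves all cuts.

#### 1.2.2 The upper bound

We repeatedly discard a random half of the arcs and double the weights of the rest. The obstruction to this step is a set of arcs that low-energy potentials can switch on and off independently. We keep a maximal disjoint family of such sets and halve only the other arcs.

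The main task is to bound the size of this family. Averaging the squared drops of its potentials gives a directed metric. In this metric the arcs of $G$ are short on average, while vertices with many common in-neighbors in a large subfamily are far apart. We round the metric to a cut in which an entire out-neighborhood is nearly free. The calculation at the start of this subsection then bounds the average degree of the family by $\widetilde O(s/n+\sqrt\varepsilon\,n)$.

### 1.3 Relation to previous work

Ikeda and Tanigawa [9] and Cen, Cheng, Panigrahi, and Sun [5] constructed cut sparsifiers for balanced digraphs. Cheng et al. [7] proved tight lower bounds for that problem, following the undirected lower bound of Andoni et al. [2]. Cen et al. raised the question of preserving $Q_G^+$ on balanced digraphs.

The closest work is Yoshida's [13], and its separation is the largest we know of in the literature. We take three ideas from it: the gradual return path, the comparison of two potentials that differ only on omitted arcs, and the decomposition of energy by clipping values. The chain construction and the reduction from cut approximation to spectral sparsification are the new parts of this paper.

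For undirected graphs, Spielman and Teng [12] used a ring of complete bipartite graphs to show that a particular cut sparsifier can be a poor spectral sparsifier. Chen, Shi, and Trevisan [6] studied the constant-factor gap between the two notions for the clique. Our results compare the best sparsifiers of the two kinds for the same digraph.

Keeping a set of critical arcs and halving the rest is an established strategy; see Oko, Sakaue, and Tanigawa [11]. Brakensiek and Guruswami [4] relate multiplicative sparsification to a combinatorial dimension. We use instead a counting lemma for partial functions due to Alon, Hanneke, Holzman, and Moran [1]. Our short descriptions of cuts are in the spirit of Kleitman and Winston [10]. Lemma 2.2 is an energy version of the layering argument of Even and Tarjan [8].

### 1.4 Organization

Section 2 collects three tools for the upper bound. Section 3 proves Theorem 1.1, and Section 4 proves Theorem 1.3. The appendix proves the counting lemma.

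## 2 Cuts, Level Sets, and Partial Functions

This section records the elementary facts used in Section 4. For disjoint vertex sets $S,T$, let $w_G(S,T)$ be the weight of the arcs from $S$ to $T$. The *drop* of a potential $y$ on an arc $e=(u,v)$ is $\partial_y(e):=(y_u-y_v)_+$.

The first fact is a standard identity.

**Lemma 2.1 (Four cuts).** *For pairwise disjoint $Y,S,T\subseteq V$,*
$$\operatorname{cut}_G(Y\cup S)+\operatorname{cut}_G(Y\cup T)-\operatorname{cut}_G(Y)-\operatorname{cut}_G(Y\cup S\cup T)=w_G(S,T)+w_G(T,S).$$

*Proof.* An arc between $S$ and $T$ is counted once on the left. Any other arc has no endpoint in $S$ or no endpoint in $T$, so its contributions cancel in pairs. ∎

**Lemma 2.2 (A small level cut).** *Let $G$ be simple and unweighted, and let $y\in[0,1]^V$. For some $t\in(0,1)$,*
$$\operatorname{cut}_G(\{v:y_v>t\})\le39\bigl(nQ_G^+(y)\bigr)^{2/3}.$$

*Proof.* We may assume $Q:=Q_G^+(y)>0$. Put $\delta=(Q/n^2)^{1/3}$ and choose $t$ uniformly. The expected number of cut arcs with drop above $\delta$ is at most $Q/\delta$. The expected number of vertices with $|y_v-t|\le\delta$ is at most $2\delta n$.

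By Markov's inequality, some $t$ makes both counts at most three times these bounds. Every cut arc with drop at most $\delta$ joins two of the counted vertices. The cut therefore has at most $3Q/\delta+36\delta^2n^2=39(nQ)^{2/3}$ arcs. ∎

A class $\mathcal H$ of partial functions from a set $\Omega$ to $\{0,1\}$ *shatters* $M\subseteq\Omega$ if every map $M\to\{0,1\}$ is the restriction of a member of $\mathcal H$.

**Lemma 2.3 (Extending partial functions [1]).** *Suppose that $|\Omega|=m$ and that $\mathcal H$ shatters no set of size greater than $v$. There is a family of at most $(m+1)^{v\log_2(m+1)}$ total functions $\Omega\to\{0,1\}$ containing an extension of every member of $\mathcal H$.*

## 3 A Quadratic Lower Bound from Labeled Chains

This section proves Theorem 1.1. We define the digraphs, exhibit the potentials that prevent spectral compression, and then sparsify the cuts.

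### 3.1 The construction

We may round $\kappa$ up to an integer. The following parameters are used only in this section:
$$h=\lceil10/\sqrt\varepsilon\rceil,\qquad \lambda=\lceil2\ln n\rceil,\qquad k=64\kappa h^2\lambda,\qquad r=200\kappa h^3,$$
$$\tau=\Bigl\lfloor\frac n{8kh^5}\Bigr\rfloor,\qquad\theta=h^2\tau,\qquad b=h^4\tau,\qquad d=kb,\qquad N=hd,$$
$$D=h^2\lambda b=\frac d{64\kappa},\qquad w=\bigl\lceil h\sqrt{rd}\,\bigr\rceil,\qquad L=\lceil w^2/D\rceil.$$
Here $k$ is the number of chains and $b$ is the size of a layer. The return path has width $w$ and length $L$.

Since $h=O(n^{1/40})$ and $\kappa=O(n^{1/10})$, we have
$$\tau=\Omega(n^{0.725}/\log n),\qquad w=O(\sqrt\kappa\,h^2\sqrt n)=O(n^{0.6}),\qquad L=O(\kappa^2h^5)=O(n^{0.325}).$$
Thus, for large $n$,
$$n/16\le N\le n/8,\qquad 2w\le\tau,\qquad wL\le N.\tag{1}$$

Let $A$ be a set of $N$ vertices. Each $a\in A$ receives labels $\ell_a(i)\in\{0,1,\dots,h\}$ for $i\in[k]$. A *pattern* is a map $\pi:J\to[h]$ with $J\subseteq[k]$. Define
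$$g_\pi(a)=|\{i\in J:\ell_a(i)=\pi(i)\}|,\qquad z_\pi(a)=|\{i\in J:\ell_a(i)=0\}|.$$
Call $a$ *exceptional* for $\pi$ if $g_\pi(a)>4z_\pi(a)/h+\lambda$.

**Lemma 3.1 (Choice of labels).** *The labels can be chosen so that at least $Nk/4$ of them are nonzero and every pattern has fewer than $r$ exceptional vertices.*

*Proof.* Choose the labels independently, with probability $1/2$ for $0$ and $1/(2h)$ for each other value. Since $h\ge4$, we have $1-e^{-4/h}\ge2/h$. Hence
$$\mathbb E\,e^{g_\pi(a)-4z_\pi(a)/h}=\Bigl(1+\frac{e-1}{2h}-\frac{1-e^{-4/h}}2\Bigr)^{|J|}\le1.$$
So $a$ is exceptional for $\pi$ with probability at most $e^{-\lambda}\le n^{-2}$. The probability that $\pi$ has at least $r$ exceptional vertices is at most $N^rn^{-2r}\le n^{-r}$.

There are $(h+1)^k\le e^{hk}\le n^{192\kappa h^3}$ patterns, so the second property fails with probability $o(1)$. The first fails with probability $o(1)$ by Hoeffding's inequality. ∎

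Fix such labels. A *clique* is a vertex set with arcs in both directions between all its pairs. In addition to $A$, take the following disjoint sets:

- cliques $K^-$ and $K^+$, of sizes $D$ and $d$;
- for each $i\in[k]$, a clique $M_{i,0}$ of size $hb$ and cliques $M_{i,1},\dots,M_{i,h-1}$ of size $b$;
- for each $i\in[k]$ and $j\in[h]$, an independent set $B_{i,j}$ of size $b$, called a *layer*.

Put $M_{i,h}:=K^+$ for all $i$, and let $B$ be the union of the layers. Choose subsets $M'_{i,j}\subseteq M_{i,j}$ of size $b$ so that the sets $M'_{i,h}$ partition $K^+$. Add the following arcs.

1. **Chains.** For $j\in[h]$, add $\theta$-regular bipartite digraphs from $M'_{i,j-1}$ to $B_{i,j}$ and from $B_{i,j}$ to $M'_{i,j}$.
2. **Arcs at $K^-$.** Add all arcs in both directions between $A$ and $K^-$, and all arcs from $K^-$ to each $M_{i,0}$.
3. **Zero labels.** If $\ell_a(i)=0$, add all arcs from $a$ to $M_{i,0}$.
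4. **Nonzero labels.** If $\ell_a(i)=j\ge1$, add all arcs from $a$ to $B_{i,j}$. Let $F$ be the set of these arcs.
5. **Return path.** Take sets $P_0\subseteq K^+$ and $P_L\subseteq K^-$, and new sets $P_1,\dots,P_{L-1}$, all of size $w$. Join consecutive sets completely in both directions.

By (1), this uses at most $7N<n$ vertices. Attach each remaining vertex to one vertex of $K^-$ by a pair of opposite arcs.

For $F'\subseteq F$, let $G_{F'}$ be the digraph obtained by deleting $F\setminus F'$, and put $\mathcal G=\{G_{F'}:F'\subseteq F\}$. These digraphs are simple and strongly connected. Every clique has at least $b$ vertices, and every clique vertex is incident with at most $2\theta$ chain arcs. Moreover,
$$|F|\ge Nd/4=\Omega(\sqrt\varepsilon\,n^2).\tag{2}$$

### 3.2 Potentials that detect the arcs of $F$

We now show that the arcs of $F$ leaving one vertex can be tested at little background cost. Write $N_F^+(a)$ for the set of their heads.

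**Lemma 3.2 (Witness potentials).** *Let $\Gamma=D+w^2/L\le2D$. For every $a\in A$ and $T\subseteq N_F^+(a)$, there is a potential $x^{a,T}$ with $L+1$ distinct values such that, for all $F'\subseteq F$,*
$$Q_{G_{F'}}^+(x^{a,T})=\Gamma+|T\cap N_{F'}^+(a)|.$$
*The drops of $x^{a,T}$ and $x^{a,\varnothing}$ differ only on the arcs from $a$ to $T$.*

*Proof.* Assign the value $1$ to $a$ and the value $1-t/L$ to $P_t$. In chain $i$, assign $1$ to $M_{i,j}$ and to $B_{i,j}\setminus T$ whenever $j\ge\ell_a(i)$. In particular, $K^+$ has value $1$. Assign $0$ to all other vertices.

Each clique has a constant value. A vertex of $T$ lies in a layer whose preceding clique has value $0$ and whose following clique has value $1$. Hence no chain arc has a positive drop. The zero-label arcs leaving $a$ end at value $1$, and the sets $K^-$ and $A\setminus\{a\}$ have value $0$.

The only remaining contributions are $D$ from the arcs $a\to K^-$, $Lw^2/L^2$ from the return path, and $1$ from each arc of $F'$ from $a$ to $T$. ∎

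*Proof of Theorem 1.1, parts 2 and 3.* Let $H$ be a reweighted subgraph of $G_F$ whose energy is a $\kappa$-approximation. Fix $a$, and let $T$ be the set of heads of the arcs of $F$ that leave $a$ and are missing from $H$. By Lemma 3.2,
$$\Gamma+|T|\le Q_H^+(x^{a,T})=Q_H^+(x^{a,\varnothing})\le\kappa\Gamma\le d/32.$$
Thus $H$ omits at most $Nd/32\le|F|/8$ arcs of $F$. Part 2 follows from (2).

Now suppose that $G_{F'}$ and $G_{F''}$ have the same encoding. Evaluate their common approximation at $x^{a,T}$ with $T=N_{F'}^+(a)\setminus N_{F''}^+(a)$. This again gives $\Gamma+|T|\le\kappa\Gamma$. Summing over $a$ and exchanging the two digraphs yields $|F'\triangle F''|\le|F|/4$.

By Hoeffding's inequality, a Hamming ball of this radius contains at most an $e^{-|F|/8}$ fraction of the subsets of $F$. At least $e^{|F|/8}$ different encodings are therefore needed. ∎

### 3.3 Sparsifying the cuts

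This subsection shows that a cut of value $c$ is described, up to $\varepsilon c/4$ arcs, by $O(c/\tau)$ vertices. A union bound then justifies uniform sampling.

Fix $G\in\mathcal G$ and $U\subseteq V$, and put $c=\operatorname{cut}_G(U)$. A vertex is *high* if it belongs to $U$ and *low* otherwise. A clique is high if at least half of its vertices are high, and low otherwise. A *defect* is either a clique vertex whose state differs from that of its clique, or a vertex of $A$ whose state differs from that of $K^-$.

A layer $B_{i,j}$ is *open* if $M_{i,j-1}$ is low and $M_{i,j}$ is high. It is *inverted* if $M_{i,j-1}$ is high and $M_{i,j}$ is low. Let $\Delta$ be the number of defects and $I$ the number of inverted layers.

**Lemma 3.3 (Costs of a cut).** *We have $\Delta\le2c/b$ and $Ib\theta\le2c$. If two cliques have different states, then $c\ge w^2/2$.*

*Proof.* A clique with $q$ defects contains at least $qb/2$ cut arcs. A defect in $A$ has at least $D/2\ge b/2$ cut arcs to or from $K^-$. This proves the first bound.

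The chain arcs at an inverted layer form $b\theta$ arc-disjoint paths of length two. Each contains a cut arc unless one of its ends is a defect. Hence $Ib\theta\le c+2\theta\Delta\le2c$.

For the last assertion, one of the cyclic sequences $K^-,M_{i,0},\dots,M_{i,h},K^-$ has a high clique followed by a low one. If these are $K^-$ and $M_{i,0}$, then $c\ge Dhb/4$. If they surround an inverted layer, then $c\ge b\theta/2$. Both bounds exceed $w^2/2$ by (1).

In the remaining case, $K^+$ is high and $K^-$ is low. If $\Delta\ge w/2$, then $c\ge bw/4\ge w^2/2$. Otherwise, let $f_t$ be the fraction of high vertices in $P_t$. Then $f_0-f_L\ge1/2$, and
$$c\ge w^2\sum_{t<L}f_t(1-f_{t+1})\ge w^2\sum_{t<L}(f_t-f_{t+1})\ge w^2/2.\qquad∎$$

Call $v\in B$ *free* if it has fewer than $\tau$ high in-neighbors and fewer than $\tau$ low out-neighbors. The arcs joining a free vertex to these neighbors are called *exposed*. A free vertex has fewer than $2\tau$ exposed arcs, and they include all its cut arcs.

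**Lemma 3.4 (Few arcs are exposed).** *At most $\varepsilon c/4$ arcs are exposed.*

*Proof.* If $M_{i,0}$ is low, call the first open layer of chain $i$, if there is one, *principal*. We consider three kinds of layers.

*Layers that are not open.* The preceding clique is high or the following clique is low. A free vertex in such a layer is therefore joined to defects by at least $\theta-\tau\ge\theta/2$ chain arcs. There are at most $4\Delta$ such vertices. They have at most $8\tau\Delta\le16c/h^4\le c/h^2$ exposed arcs.

*Open layers that are not principal.* Open and inverted layers alternate along each chain, so there are at most $I$ layers of this kind. They have at most $2\tau bI\le4c/h^2$ exposed arcs.

*Principal layers.* Write these layers as $B_{i,\pi(i)}$ for $i\in J$, which defines a pattern $\pi$. We may assume $J\ne\varnothing$.

If $K^-$ is high, each $i\in J$ contributes at least $Dhb/4$ cut arcs from $K^-$ to $M_{i,0}$. Its principal layer has at most $2\tau b$ exposed arcs. The total is then at most $c/h^2$.

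Suppose that $K^-$ is low. Every exposed chain arc at a principal layer has a defect as its other endpoint. There are at most $2\theta\Delta\le4c/h^2$ such arcs. By Lemma 3.1, the number of exposed arcs of $F$ at principal layers is at most
$$b\sum_{a\in A\cap U}g_\pi(a)\le\frac{4b}h\sum_{a\in A\cap U}z_\pi(a)+b\lambda|A\cap U|+rd.\tag{3}$$
We bound the three terms separately.

- The clique $M_{i,0}$ is low for $i\in J$. The zero-label arcs give $c\ge\frac{hb}2\sum_{a\in A\cap U}z_\pi(a)$, so the first term is at most $8c/h^2$.
- The arcs from $A$ to $K^-$ give $c\ge D|A\cap U|/2$, so the second term is at most $2c/h^2$.
- An open layer exists, so Lemma 3.3 gives $rd\le w^2/h^2\le2c/h^2$.

Altogether, at most $21c/h^2\le\varepsilon c/4$ arcs are exposed. ∎

*Proof of Theorem 1.1, part 1.* Let $E_1$ consist of the return-path arcs and the arcs at the padding vertices. These arcs occur in opposite pairs, so their cut function is that of an undirected graph. Every undirected graph has a $(1\pm\varepsilon/2)$-cut sparsifier with $O(n/\varepsilon^2)$ edges [3]. We use it for $E_1$ and sample the set $E_0$ of all other arcs.

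Describe $U$ by the state of $K^-$ and three lists:

- the cliques whose state differs from that of $K^-$;
- the defects;
- the vertices of $B$ incident with at least $\tau$ cut arcs, together with their states.

Each list has at most $c/\tau$ entries. For the first, use Lemma 3.3 and the fact that there are $kh+2\le w^2/(2\tau)$ cliques. For the second, use $\Delta\le2c/b$. For the third, use the independence of $B$.

The description determines the states of all neighbors of $B$, and hence determines which vertices are free. It also determines the state of every nonfree vertex of $B$. Indeed, an unlisted vertex with at least $\tau$ high in-neighbors must be high, and an unlisted vertex with at least $\tau$ low out-neighbors must be low.

Let $X^-$ be the set of cut arcs of $E_0$ with no free endpoint. Let $X^+$ be its union with the exposed arcs. Both sets are determined by the description. The set of cut arcs in $E_0$ lies between them, and Lemma 3.4 gives
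$$|X^+\setminus X^-|\le\varepsilon c/4,\qquad|X^+|\le2c.\tag{4}$$
If $c<\tau$, all lists are empty. Then all cliques, $A$, and $B$ lie on one side, so $E_0$ has no cut arcs. For each $c\ge\tau$, there are at most $2(2n+1)^{3c/\tau}\le n^{4c/\tau}$ descriptions.

Keep each arc of $E_0$ independently with probability $p=640\ln n/(\varepsilon^2\tau)\le1$, and give it weight $1/p$. For a fixed set of at most $2c$ arcs, Bernstein's inequality bounds the probability of a weight error above $\varepsilon c/4$ by
$$2e^{-p\varepsilon^2c/80}=2n^{-8c/\tau}.$$
Sum over all descriptions and all integers $\tau\le c\le n^2$. With probability at least $1-4n^{-2}$, every set $X^\pm$ has error at most $\varepsilon c/4$.

By (4), every cut then has error at most $\varepsilon c/2$ on $E_0$, and hence at most $\varepsilon c$ in total. With probability at least $1/2$, the sample has at most
$$2pn^2=O(nkh^5\varepsilon^{-2}\log n)=O(\kappa n\varepsilon^{-11/2}\log^2n)$$
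arcs. Some sample has both properties. ∎

## 4 From Cut Approximations to Spectral Sparsifiers

Throughout this section, $G,H,\varepsilon,s$ satisfy the hypotheses of Theorem 1.3. The digraph $H$ enters through Section 4.1, which bounds the size of arc sets with well-separated out-neighborhoods. Section 4.2 applies this bound to the obstructions to halving. Sections 4.3 and 4.4 construct the sparsifier.

### 4.1 Arc sets with separated out-neighborhoods

A *directed metric* is a map $\rho:V\times V\to[0,\infty)$ that vanishes on the diagonal and satisfies the triangle inequality. For an arc set $F$, let $\operatorname{codeg}_F(u,v)$ be the number of vertices $a$ with $(a,u),(a,v)\in F$.

**Lemma 4.1 (Size bound from a directed metric).** *Let $F\subseteq E(G)$ and $\Lambda\ge1$. Suppose that a directed metric $\rho$ satisfies*
$$\rho(u,v)^2\ge\operatorname{codeg}_F(u,v)\quad(u\ne v),\qquad\sum_{(u,v)\in E(G)}\rho(u,v)^2\le\Lambda n^2.\tag{5}$$
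*Then $|F|\le2s+O(\sqrt{\Lambda\varepsilon}\,n^2\log n)$.*

*Proof.* Adjacency and degrees in $H$ are taken without regard to direction. Delete from $F$ the at most $2s$ arcs whose endpoints are adjacent in $H$.

Put $\beta_j=2^js/n$. Let $V_0$ contain the vertices of $H$-degree less than $2\beta_0$. For $j\ge1$, let $V_j$ contain those of $H$-degree in $[\beta_j,2\beta_j)$. There are $O(\log n)$ nonempty classes, and $|V_j|\le2s/\beta_j$ for all $j$.

Fix $j$, write $\beta=\beta_j\ge1$, and let $F'$ be the set of remaining arcs with head in $V_j$. It suffices to prove $|F'|^2=O(\Lambda\varepsilon n^4)$.

**A random out-neighborhood.** Choose $a\in V$ uniformly, and put $Z=N_{F'}^+(a)$ and $R=n^{3/14}$. Let $P$ count the ordered pairs $(u,v)\in Z^2$ with $\rho(u,v)<R$, including those with $u=v$. By (5), a pair of distinct vertices with $\rho(u,v)<R$ lies in $Z$ with probability at most $R^2/n$. Hence
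$$\mathbb EP\le n+nR^2\le2nR^2.\tag{6}$$

**A cut in which $Z$ is nearly free.** We claim that there is a set $Y$ such that, for every $Z'\subseteq Z$,
$$\operatorname{cut}_G\bigl((Y\setminus Z)\cup Z'\bigr)\le W,\qquad W=O\bigl(\Lambda n^{12/7}+n\sqrt P\bigr).\tag{7}$$
Put $q=\lfloor\sqrt P\rfloor+1$. If $|Z|<q$, take $Y=\varnothing$. Otherwise, let $\alpha(v)$ be the $q$th smallest of the numbers $\rho(z,v)$ with $z\in Z$, and set
$$y_v=\min\{1,(2-3\alpha(v)/R)_+\}.$$
The triangle inequality gives $\alpha(v)\le\alpha(u)+\rho(u,v)$. Thus $(y_u-y_v)_+\le3\rho(u,v)/R$, and $Q_G^+(y)\le9\Lambda n^2/R^2$.

Lemma 2.2 gives a level set $Y$ with
$$\operatorname{cut}_G(Y)=O(\Lambda n^2R^{-4/3})=O(\Lambda n^{12/7}).$$
We have $\alpha<2R/3$ on $Y$ and $\alpha>R/3$ outside $Y$.

Call an arc *short* if its $\rho$-length is at most $R/3$. By (5), at most $9\Lambda n^2/R^2=9\Lambda n^{11/7}$ arcs are not short. A short arc counted in (7) either leaves $Y$ or has one of the following forms.

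- It goes from $Z$ to a vertex $v\notin Y$. Since $\alpha(v)>R/3$, each $v$ receives fewer than $q$ such arcs. There are at most $nq$ in total.
- It goes from a vertex $u\in Y$ to some $z\in Z$. Since $\alpha(u)<2R/3$, at least $q$ vertices $z'\in Z$ have $\rho(z',z)<R$. At most $P/q\le q$ vertices $z$ have this property, so there are at most $nq$ such arcs.
- Both its endpoints lie in $Z$. There are at most $P\le n\sqrt P$ such arcs.

This proves (7). By (6) and Jensen's inequality,
$$\mathbb EW=O(\Lambda n^{12/7}+n^{3/2}R)=O(\Lambda n^{12/7}).$$

**Two sets with no arc of $H$ between them.** Independently of $a$, form $S$ by including each vertex independently with probability $1/(6\beta)$. Let $T$ be the set of vertices in $Z\setminus S$ with no $H$-neighbor in $S$.

Apply Lemma 2.1 to both $G$ and $H$, with base set $Y\setminus(Z\cup S)$. For $H$, the right side is zero. Thus $w_G(S,T)$ is at most $\varepsilon$ times the sum of the four cut values in $G$.

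Each of the four sets differs from a set in (7) only on $S$, and moving one vertex changes a cut by at most $n$. Therefore
$$\mathbb E\,w_G(S,T)\le4\varepsilon\,(\mathbb EW+n\,\mathbb E|S|)=O\bigl(\varepsilon(\Lambda n^{12/7}+n^3/s)\bigr).\tag{8}$$

For a lower bound, let $d_v$ be the in-degree of $v$ in $F'$, and fix $(u,v)\in F'$. We have $v\in Z$ with probability $d_v/n$. The vertex $v$ and its $H$-neighbors form a set of size at most $3\beta$ that does not contain $u$. So, given $v\in Z$, the probability that $u\in S$ and $v\in T$ is at least $1/(12\beta)$. By Cauchy–Schwarz,
$$\mathbb E\,w_G(S,T)\ge\frac1{12\beta n}\sum_{v\in V_j}d_v^2\ge\frac{|F'|^2}{24ns}.$$
Combining this with (8) and $s\le n^{9/7}$ gives
$$|F'|^2=O\bigl(\varepsilon(\Lambda sn^{19/7}+n^4)\bigr)=O(\Lambda\varepsilon n^4).\qquad∎$$

### 4.2 Packing sets shattered at low energy

We next set up one round of sparsification and bound the number of arcs that it must keep. Fix $0<\gamma\le1/4$ and put $K=C_1\gamma^{-2}\log^2n$, where $C_1$ is a large universal constant.

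Let $G'$ be a reweighted subgraph of $G$ with
$$\tfrac12Q_G^+\le Q_{G'}^+\le2Q_G^+.\tag{9}$$
Let $\mathcal A$ be a set of *active* arcs of $G'$, all of the same weight $\omega\ge1$. Averaging (9) over binary vectors shows that $G'$ has total weight at most $2n^2$. In particular,
$$\omega|\mathcal A|\le2n^2.\tag{10}$$

Call a nonempty set $M\subseteq\mathcal A$ a *batch* if, for every $T\subseteq M$, there is a potential $y\in[0,1]^V$ with
$$Q_{G'}^+(y)\le K\omega|M|,\qquad\partial_y=1\text{ on }T,\qquad\partial_y\le1-\gamma\text{ on }M\setminus T.$$

**Lemma 4.2 (Disjoint batches).** *Pairwise disjoint batches contain $O(\gamma^{-4}(s+\sqrt\varepsilon\,n^2)\log^4n)$ arcs in total.*

*Proof.* Let the batches be $M_1,M_2,\dots$, with total size $m$. Fix a witnessing potential for each subset of each batch. Let $y^i$ be the potential of a uniformly random subset $T_i\subseteq M_i$.

**Reducing to distinct heads.** A batch cannot contain three distinct arcs $(a,v),(a,v'),(a',v)$, since drop $1$ on the last two forces drop $1$ on the first. So every arc is the only one in its batch with its head, or the only one with its tail.

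Reversing $G,G',H$ and replacing each $y$ by $1-y$ preserves all hypotheses. We may therefore assume that at least $m/2$ arcs are of the first kind. Call them *good*.

**Removing conflicts.** An arc $e\in\mathcal A\setminus M_i$ *conflicts* with $M_i$ if $\Pr[\partial_{y^i}(e)>1/2]>1/4$. Such an arc contributes at least $\omega/16$ to $\mathbb EQ_{G'}^+(y^i)$. Hence at most $16K|M_i|$ arcs conflict with $M_i$.

Select each batch independently with probability $1/(64K)$. Let $F$ consist of the good arcs in selected batches that conflict with no selected batch. Then
$$\mathbb E|F|\ge\frac{m/2}{64K}-\frac{16Km}{(64K)^2}=\frac m{256K}.$$
Fix a selection for which $|F|$ is at least this large.

**The directed metric.** Define
$$\rho(u,v)=\frac2\gamma\Bigl(\sum_i\mathbb E\,(y_u^i-y_v^i)_+^2\Bigr)^{1/2}.$$
Minkowski's inequality shows that $\rho$ is a directed metric. By (9) and (10),
$$\sum_{(u,v)\in E(G)}\rho(u,v)^2=\frac4{\gamma^2}\sum_i\mathbb EQ_G^+(y^i)\le\frac{8K\omega m}{\gamma^2}\le\frac{16K}{\gamma^2}n^2.$$

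Suppose that $u\ne v$ and $(a,u),(a,v)\in F$. Let $M_i$ be the batch containing $(a,v)$. With probability at least $1/4$,
$$\partial_{y^i}(a,v)=1\quad\text{and}\quad\partial_{y^i}(a,u)\le1-\gamma.$$
If $(a,u)\in M_i$, this follows from the choice of $T_i$. Otherwise, it follows because $(a,u)$ does not conflict with $M_i$.

On this event, $y_a^i=1$, $y_v^i=0$, and $y_u^i\ge\gamma$. So the index $i$ contributes at least $1$ to $\rho(u,v)^2$. Different common in-neighbors $a$ give different indices, because the arcs $(a,v)$ are good.

Thus (5) holds with $\Lambda=16K/\gamma^2$. Lemma 4.1 and $m\le256K|F|$ complete the proof. ∎

### 4.3 Halving in the absence of batches

This subsection shows that batches are the only obstruction to halving. We first treat potentials with values in $[0,1]$, and then integrate over clipping intervals.

**Lemma 4.3 (One halving step).** *Suppose that $\mathcal A'\subseteq\mathcal A$ contains no batch. One can delete some arcs of $\mathcal A'$ and double the weights of the others so that the resulting digraph $G''$ satisfies*
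$$|Q_{G''}^+(x)-Q_{G'}^+(x)|\le O(\gamma\log n)\,Q_{G'}^+(x)\qquad\forall x\in\mathbb R^V.$$

*Proof.* For $y\in[0,1]^V$, put
$$X^-(y)=\{e\in\mathcal A':\partial_y(e)=1\},\qquad X^+(y)=\{e\in\mathcal A':\partial_y(e)>1-\gamma\}.$$
Associate with $y$ the partial function on $\mathcal A'$ that is $1$ on $X^-(y)$ and $0$ outside $X^+(y)$.

**Choosing the arcs.** Let $c>K$ be a power of two, and consider the potentials with $Q_{G'}^+(y)\le\omega c$. Their partial functions shatter no set of size at least $c/K$, since such a set would be a batch.

Lemma 2.3 gives a family $\mathcal X_c$ of subsets of $\mathcal A'$ such that each of these potentials has some $X\in\mathcal X_c$ with $X^-(y)\subseteq X\subseteq X^+(y)$. For large $C_1$,
$$|\mathcal X_c|\le\exp\bigl(O(cK^{-1}\log^2n)\bigr)\le e^{\gamma^2c/16}.$$
Since $|X^+(y)|\le4c$, we may assume that every member of $\mathcal X_c$ has at most $4c$ arcs.

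Let $w_0$ be the constant weight $\omega$ on $\mathcal A'$. Choose the weights $w_1(e)\in\{0,2\omega\}$ independently and uniformly. For $X\in\mathcal X_c$, Hoeffding's inequality gives
$$\Pr\bigl[|w_1(X)-w_0(X)|>\gamma\omega c\bigr]\le2e^{-\gamma^2c/8}.$$
The sum over all $c$ and $X$ is less than $1$. Fix $w_1$ for which none of these events occurs. This defines $G''$.

Let $Q^*(y)$ be the part of $Q_{G'}^+(y)$ coming from arcs with drop greater than $1/(2n)$. We claim that, for $\{i,j\}=\{0,1\}$ and every $y\in[0,1]^V$,
$$w_i(X^-(y))\le w_j(X^+(y))+4\gamma Q^*(y).\tag{11}$$
This is clear if $X^-(y)=\varnothing$. Otherwise $Q_{G'}^+(y)>K\omega$. If not, $y$ and a constant potential would make a single arc of $X^-(y)$ a batch.

Choose a power of two $c$ with $Q_{G'}^+(y)\le\omega c<2Q_{G'}^+(y)$. The corresponding $X\in\mathcal X_c$ gives (11) with error term $2\gamma Q_{G'}^+(y)$. The arcs left out of $Q^*$ contribute at most $2n^2/(2n)^2=1/2$, so $Q_{G'}^+(y)\le2Q^*(y)$. This proves (11).

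**Integrating over value intervals.** Fix $x\in\mathbb R^V$. For real numbers $\alpha<\beta$, define
$$y_v^{\alpha,\beta}=\min\Bigl\{1,\frac{(x_v-\alpha)_+}{\beta-\alpha}\Bigr\}.$$
We integrate (11) for this potential with respect to $d\alpha\,d\beta$. Only arcs $e=(u,v)$ with $\delta:=x_u-x_v>0$ contribute. Write $\ell=\beta-\alpha$.

The arc lies in $X^-(y^{\alpha,\beta})$ exactly when $e\in\mathcal A'$ and $[\alpha,\beta]\subseteq[x_v,x_u]$. These pairs $(\alpha,\beta)$ have measure $\delta^2/2$.

If the arc lies in $X^+(y^{\alpha,\beta})$, then $[\alpha+\gamma\ell,\beta-\gamma\ell]\subseteq[x_v,x_u]$. This change of endpoints is linear with determinant $1-2\gamma$. These pairs therefore have measure at most $\delta^2/(2(1-2\gamma))$.

Finally, for fixed $\ell$, the drop on $e$ is at most $\min\{1,\delta/\ell\}$. It vanishes unless $\alpha$ lies in an interval of length $\delta+\ell$. Per unit of weight, the contribution of $e$ to the integral of $Q^*$ is thus at most
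$$\int_0^{2n\delta}(\delta+\ell)\min\{1,\delta/\ell\}^2\,d\ell\le2\delta^2(1+\ln(2n)).$$

Put $Q_i(x)=\sum_{e\in\mathcal A'}w_i(e)\partial_x(e)^2$. We have shown that, for $\{i,j\}=\{0,1\}$,
$$Q_i(x)\le\frac{Q_j(x)}{1-2\gamma}+O(\gamma\log n)\,Q_{G'}^+(x).$$
Since $Q_0\le Q_{G'}^+$, these two inequalities give $|Q_1-Q_0|\le O(\gamma\log n)Q_{G'}^+$. ∎

### 4.4 Proof of the upper bound

We now alternate the packing and halving steps.

*Proof of Theorem 1.3.* Put $\gamma=c_0\eta/\log^2n$ for a small universal constant $c_0$. Start with $G'=G$, with all arcs active and $\omega=1$.

In each round, take a maximal family of pairwise disjoint batches. Make their arcs permanently inactive at their current weights. The remaining active arcs contain no batch, so we apply Lemma 4.3 to them. The surviving arcs stay active, with weight $2\omega$.

During the first $2\log_2n+2$ rounds, the accumulated relative error is $O(\gamma\log^2n)\le\eta$. Hence (9) remains valid throughout these rounds. By (10), no active arc survives them.

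The final digraph is therefore a $(1\pm\eta)$-spectral sparsifier consisting of the inactive arcs. By Lemma 4.2, their number is
$$O(\log n)\cdot O\bigl(\gamma^{-4}(s+\sqrt\varepsilon\,n^2)\log^4n\bigr)=O\bigl(\eta^{-4}(s+\sqrt\varepsilon\,n^2)\log^{13}n\bigr).\qquad∎$$

*Proof of Corollary 1.4.* The lower bound is Theorem 1.1 with $\kappa=3$. The upper bound is Theorem 1.3 with $\eta=1/2$, since $s\le n^{9/7}\le\sqrt\varepsilon\,n^2$. ∎

**Remark 4.4 (Weighted digraphs).** A weighted variant of the example in [13] shows that Theorem 1.3 needs unweighted input. Take all unit arcs from $A$ to $B$, where $|A|=|B|=q$. Add a directed path $p_0\to\dots\to p_{8q}$ with arc weights $q^2$. Add arcs of weight $q$ from every vertex of $B$ to $p_0$ and from $p_{8q}$ to every vertex of $A$.

This digraph is Eulerian, so it has $\widetilde O(q/\varepsilon^2)$-arc cut sparsifiers for every $\varepsilon$ [5]. For $a\in A$ and $T\subseteq B$, assign $1$ to $\{a\}\cup(B\setminus T)$ and $0$ to the rest of $A\cup B$. Let the values decrease linearly from $1$ to $0$ along the path. The energy is $|T|+q/8$. The argument of Section 3.2 then shows that every $(1\pm\frac12)$-spectral sparsifier keeps at least $3q^2/4$ arcs.

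## Appendix A: Extending Partial Functions

For completeness, we give the halving argument of Alon, Hanneke, Holzman, and Moran [1].

*Proof of Lemma 2.3.* For a class $\mathcal C\subseteq\mathcal H$, let $\sigma(\mathcal C)$ be the number of sets that it shatters. Then $\sigma(\mathcal H)\le(m+1)^v$, and $\sigma(\mathcal C)\ge1$ whenever $\mathcal C$ is nonempty.

For $e\in\Omega$, let $\mathcal C_{e,0}$ and $\mathcal C_{e,1}$ be the subclasses taking the values $0$ and $1$ at $e$. A set shattered by either subclass avoids $e$ and is shattered by $\mathcal C$. If both subclasses shatter it, then $\mathcal C$ also shatters its union with $\{e\}$. Hence
$$\sigma(\mathcal C)\ge\sigma(\mathcal C_{e,0})+\sigma(\mathcal C_{e,1}).$$

To extend $f\in\mathcal H$, start with $\mathcal C=\mathcal H$ and scan $\Omega$ in a fixed order. At $e$, predict the bit $t$ maximizing $\sigma(\mathcal C_{e,t})$, breaking ties by a fixed rule. If $f(e)$ is defined and differs from $t$, output $f(e)$ and replace $\mathcal C$ by $\mathcal C_{e,f(e)}$. Otherwise output $t$ and leave $\mathcal C$ unchanged.

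The output extends $f$, and $f$ always remains in $\mathcal C$. Each replacement at least halves $\sigma(\mathcal C)$, so there are at most $v\log_2(m+1)$ replacements. Their positions determine the output. There are therefore at most $(m+1)^{v\log_2(m+1)}$ possible outputs. ∎
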